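# Gaps between representations of rational stochastic languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis and Esposito proved that a probabilistic automaton with rational word probabilities may have no equivalent with rational parameters, and may have no equivalent residual automaton. We determine how large these equivalents can be when they exist. Three states with parameters in $\mathbb Q(\sqrt5)$ can require arbitrarily many states with rational parameters, while two states cannot. With ten states, the number required has no computable bound, and the existence of a rational equivalent is undecidable. The same two conclusions hold for residual automata, already for four-state automata whose parameters are all positive. Finally, it is undecidable whether a four-state probabilistic automaton is itself residual. The last results answer three questions of Denis and Esposito.

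## 1 Introduction

An algorithm which infers a distribution over words has to express its hypothesis in some class of models. Probabilistic automata (PA) are a usual choice, and two restrictions on them arise naturally. One may require *rational parameters*, so that the model can be stored exactly. One may also require that each state generate a *residual* of the distribution, that is, the conditional law of the suffix after some prefix. The states can then be estimated from a sample, and one obtains the probabilistic residual automata (PRA) of [ELDD02].

Denis and Esposito [DE06] showed that both restrictions lose expressive power, even for distributions with rational values. They also showed that the second implies the first: a PRA with rational values has an equivalent PRA with rational parameters. They left open whether one can decide that a PA is a PRA, that a PA is equivalent to a PRA, or that a multiplicity automaton is equivalent to a PRA. This paper studies what each restriction costs when it can be met. In both cases the cost exceeds every computable function.

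We begin with rational parameters. Chistikov, Kiefer, Marušić, Shirmohammadi and Worrell asked whether a rational PA always has a minimal equivalent which is rational [CKM+16], and then proved that it need not [CKM+17a]. Their proof rests on a matrix whose nonnegative rank is 5 over $\mathbb R$ and 6 over $\mathbb Q$ [CKM+17b]. Shitov separated the two ranks independently [Shi17]. For matrices, either rank is bounded by a function of the other. We show that automata behave differently: over four letters, a three-state PA can have a smallest rational equivalent of arbitrarily large size. Three is optimal. (An unbounded gap of another kind, between signed and nonnegative parameters, is given in [DEH06].) We then show that, for ten-state PA over a fixed alphabet, the size of the smallest rational equivalent is not bounded by any computable function of the entire input, and that the existence of such an equivalent is undecidable.

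Next, we answer the three questions on PRA negatively. It is undecidable whether a four-state PA with positive rational parameters is equivalent to a PRA, and the smallest equivalent PRA has no computable bound. Geometrically, one cannot decide whether the convex hull of an orbit of affine contractions of $\mathbb R^3$ is a polytope. For self-affine sets, a finite polytope test is known when the maps share their linear part [KK15], and some topological properties are known to be undecidable [JK14]. Our four-state automata use unbounded alphabets, but seven states suffice for undecidability over a fixed alphabet. Deciding whether a four-state PA is itself a PRA is also impossible.

The closest undecidability results that we know concern the existence of *some* semilinear or polyhedral invariant which proves a program safe [FLO+25, Mon26]. A PA always has a polyhedral invariant, the cone spanned by its states. Our questions are whether there is a rational one, and whether the least invariant cone is polyhedral.

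Section 2 fixes notation and collects four tools. Rational parameters are studied in Section 3, and residual automata in Section 4.

## 2 Preliminaries

### 2.1 Rational series and cones

A *series* is a map $r:\Sigma^*\to\mathbb R$. The constant series of value 1 is written $\mathbf 1$. For a word $u$, let $\dot ur(w)=r(uw)$. A set of series is *stable* if it is closed under these operators.

Let $K$ be a subsemiring of $\mathbb R$. A *$K$-representation* of $r$ of dimension $n$ consists of a row $\lambda$, a morphism $\mu:\Sigma^*\to K^{n\times n}$ and a column $\gamma$, all with entries in $K$, such that $r(w)=\lambda\mu(w)\gamma$. This is the same thing as a multiplicity automaton with $n$ states. Let $d_K(r)\le\infty$ be the least such dimension. The series is *$K$-rational* if $d_K(r)$ is finite.

The $K$-rational series include the characteristic series of regular languages. They are closed under sum, Cauchy product, the operators $\dot u$, restriction to a subalphabet, and star of a series which vanishes at $\varepsilon$. Representations of dimensions $n$ and $n'$ define the same series as soon as they agree on the words of length at most $n+n'$ [BR84, DE06].

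All cones are convex. The first lemma is the classical criterion for nonnegative representations.

**Lemma 1.** *Let $F$ be a subfield of $\mathbb R$ and $(\lambda,\mu,\gamma)$ an $F$-representation of $r$. Let $C$ be a cone generated by $n$ vectors over $F$. If $\lambda\in C$, $C\mu(x)\subseteq C$ for every letter $x$, and $v\gamma\ge0$ for all $v\in C$, then $d_{F^+}(r)\le n$.*

*Proof.* A vector of $C$ is a nonnegative combination of linearly independent generators. If its entries are in $F$, so are the coefficients. Express $\lambda$ and the images of the generators in this way. The coefficients form the initial row and the matrices of the new representation, and the values of $\gamma$ on the generators form its final column. ∎

We also apply this lemma to a stable space of series, on which $x$ acts by $\dot x$. In that setting it has a converse.

**Lemma 2.** *Let $V$ be a stable real vector space spanned by finitely many series with rational values. Let $g\in V$ satisfy $d_{\mathbb Q^+}(g)\le n$. Then there is a stable cone $C$, with $g\in C\subseteq V$, generated by at most $2^n$ nonzero $\mathbb Q^+$-rational series.*

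*Proof.* Take a $\mathbb Q^+$-representation of $g$ of dimension $n$, and let $r_i(w)$ be the $i$-th entry of $\mu(w)\gamma$. Let $C$ be the intersection of $V$ with the cone generated by the $r_i$. It is stable and contains $g$.

The space $W=\{z\in\mathbb R^n\mid\sum z_ir_i\in V\}$ is a projection of the solution space of a rational linear system, so it has a rational basis. Hence $W\cap(\mathbb R^+)^n$ is generated by rational vectors on its extreme rays. Distinct extreme rays have distinct supports, so there are at most $2^n$ of them. Their images under $z\mapsto\sum z_ir_i$ are $\mathbb Q^+$-rational and generate $C$. ∎

### 2.2 Stochastic languages and automata

A *stochastic language* is a nonnegative series $p$ of sum 1. When $p(u\Sigma^*)>0$, its *residual* is $u^{-1}p=\dot up/p(u\Sigma^*)$. The set of residuals is $Res(p)$.

A *PA* is a trimmed nonnegative representation in which the entries of $\lambda$ sum to 1, and $\gamma_i+\sum_{x,j}\mu(x)_{ij}=1$ for every state $i$. The PA and each of its states generate stochastic languages. It is a *PRA* if the language of each state is a residual of the language of the automaton.

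We use the following form of results of [DE06, Sections 3.4 and 4.3]. *A stochastic language $p$ is generated by a PRA if and only if the convex hull of $Res(p)$ is a polytope. The least number of states of such a PRA is the number of vertices.* When $p$ has rational values, it makes no difference whether the parameters of the PRA are real or rational.

**Lemma 3.** *Let $F$ be a subfield of $\mathbb R$, and let $g\ne0$ have an $F^+$-representation of dimension $n$.*

1. *If $g$ is summable, then $g/g(\Sigma^*)$ is generated by a PA over $F^+$ with at most $n$ states.*
2. *If $g$ has rational values, there are positive rationals $c,\theta$ such that $p(w)=c\,\theta^{|w|}g(w)$ is generated by such a PA. Moreover, $d_{\mathbb Q^+}(p)=d_{\mathbb Q^+}(g)$.*

*The constructions are effective for $F=\mathbb Q(\sqrt5)$.*

*Proof.* 1. Trim the representation. The series of each remaining state $i$ has a finite sum $\sigma_i>0$. This sum lies in $F$, being the value at 1 of a rational function over $F$. Replace $\lambda_i$, $\mu(x)_{ij}$ and $\gamma_i$ by $\lambda_i\sigma_i/g(\Sigma^*)$, $\mu(x)_{ij}\sigma_j/\sigma_i$ and $\gamma_i/\sigma_i$.

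2. The power series $\sum_wg(w)z^{|w|}$ is a rational function with rational Taylor coefficients, so it belongs to $\mathbb Q(z)$. At a small rational $\theta>0$ it therefore converges to a rational $1/c$. Apply part 1 to $\theta^{|w|}g(w)$. Rescaling by positive rationals preserves $d_{\mathbb Q^+}$. ∎

In particular, for a stochastic language $p$, the numbers $d_{\mathbb Q^+}(p)$ and $d_{\mathbb R^+}(p)$ are the sizes of the smallest PA for $p$ with rational and with real parameters.

### 2.3 Affine systems

An *affine system* of dimension $d$ consists of a $d$-simplex $\Delta\subset\mathbb R^d$, an interior point $y_\varepsilon$, and an affine map $F_x:\Delta\to\Delta$ for each letter $x$. All these data are rational. Let $y_{wx}=F_x(y_w)$. The set $O$ of all points $y_w$ is the *orbit*. The next lemma is a geometric version of Turakainen's construction [Tur69].

**Lemma 4.** *Consider an affine system of dimension $d$.*

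1. *If a rational affine function $\ell$ is nonnegative on $\Delta$, then $w\mapsto\ell(y_w)$ has a $\mathbb Q^+$-representation of dimension $d+1$.*
2. *One can compute a rational PA with $d+1$ states and $d+1$ additional letters, and an injective affine map $y\mapsto p_y$ on $\Delta$, with the following properties. The states generate the images of the vertices, the PA generates $p=p_{y_\varepsilon}$, and $Res(p)=\{p_y\mid y\in O\}$. If every $F_x$ maps $\Delta$ into its interior, all parameters are positive.*

*Proof.* Let $e_0,\dots,e_d$ be the vertices and $b(y)$ the row of barycentric coordinates of $y$. The stochastic matrix $P_x$ with rows $b(F_x(e_i))$ satisfies $b(F_x(y))=b(y)P_x$. Taking $\gamma_i=\ell(e_i)$ proves part 1.

For part 2, let $m$ be the number of letters, add letters $o_0,\dots,o_d$, and put $\theta=1/(m+d+3)$. Define
$$\lambda=b(y_\varepsilon),\qquad \mu(x)=\theta P_x,\qquad \mu(o_k)_{ij}=\theta\,(1+[i=k])\,\lambda_j,\qquad \gamma_i=\theta .$$
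This is a PA. Its state languages satisfy $r_i(o_k)=\theta^2(1+[i=k])$, so they are linearly independent. Hence $p_y=\sum_i b_i(y)r_i$ depends injectively on $y$. Finally, $x^{-1}p_y=p_{F_x(y)}$ and $o_k^{-1}p_y=p$. ∎

## 3 Stochastic languages over $\mathbb R^+$ and over $\mathbb Q^+$

### 3.1 An obstruction to rational parameters

Let $\alpha=(1+\sqrt5)/2$ and $F=\mathbb Q(\sqrt5)$. Put
$$H=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad \nu(a)=\frac{H}{21},\qquad \nu(b)=\frac{H^{-1}}{21},\qquad \gamma_0=\begin{pmatrix}2\\-1\end{pmatrix}.$$
For $v\in\mathbb R^2$, define a series on $\{a,b\}^*$ by $s_v(w)=v\nu(w)\gamma_0$. It tends to 0 as $|w|$ grows. Since $\gamma_0$ and $H\gamma_0$ are independent, $s_v$ determines $v$, and $v$ is rational if $s_v$ has rational values.

The rows $(1,\alpha)$ and $(1,-1/\alpha)$ are eigenvectors of $H$, with eigenvalues $\alpha^2$ and $\alpha^{-2}$. Let $D$ be the cone they generate. It is invariant under $\nu(a)$ and $\nu(b)$, it contains $(1,1)$, and $\gamma_0$ is nonnegative on it. Thus $s=s_{(1,1)}$ has an $F^+$-representation of dimension 2.

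The series $s$ is a variant of the example of [BR84] used in [DE06]. We need the obstruction in the following form.

**Lemma 5.** *If $t\mathbf 1+s_v$ is $\mathbb Q^+$-rational, then either $t>0$, or $t=0$ and $v=0$.*

*Proof.* Taking long words shows that $t\ge0$. Suppose that $t=0$ and $v\ne0$. Apply Lemma 2 to the space $\{s_{v'}\mid v'\in\mathbb R^2\}$. We obtain a nonzero cone in $\mathbb R^2$, generated by finitely many rational vectors, and invariant under both $H$ and $H^{-1}$. It contains no line, because the corresponding series are nonnegative. So $H$ permutes its one or two extreme rays, and $H^2$ has a rational eigenvector. But the eigenvalues $\alpha^{\pm4}$ of $H^2$ are irrational. ∎

The lemma forces the generators of a rational stable cone to have $t>0$, so the section $t=1$ of the cone is *bounded*. Real stable cones are under no such constraint. Both lower bounds of this section come from making boundedness expensive.

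### 3.2 Three states give an unbounded gap

With two states there is no finite gap.

**Proposition 1.** *If $p$ is a stochastic language with $d_{\mathbb R^+}(p)\le2$ and $d_{\mathbb Q^+}(p)<\infty$, then $d_{\mathbb Q^+}(p)=d_{\mathbb R^+}(p)$.*

*Proof.* The space $V$ spanned by the series $\dot up$ has dimension at most $d_{\mathbb R^+}(p)\le 2$. The cone given by Lemma 2 contains no line, so at most $\dim V$ of its generators suffice to generate it. Apply Lemma 1. ∎

One more state removes every bound.

**Theorem 1.** *For every $N$, there is a stochastic language $p$ over four letters, generated by a PA over $\mathbb Q(\sqrt5)^+$ with at most three states, such that $N\le d_{\mathbb Q^+}(p)<\infty$.*

*Proof.* Let $m=2^N$, $\rho=1-1/(3m)$ and $T=\rho^{-m}$. Bernoulli's inequality gives $1<T\le3/2$. Extend $\nu$ to two more letters by
$$\nu(c)=\begin{pmatrix}\rho&0\\0&\rho^2\end{pmatrix},\qquad \nu(d)=\gamma_0\,(T,T^2),$$
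and let $g(w)=1+(1,1)\nu(w)\gamma_0$. By Lemma 3, it suffices to prove that $d_{F^+}(g)\le3$ and $N\le d_{\mathbb Q^+}(g)<\infty$.

*A representation of dimension 3.* The matrix $\nu(c)$ multiplies slopes by $\rho$, so it preserves $D$. The matrix $\nu(d)$ also preserves $D$, because $T<\alpha$. Lemma 1 gives $d_{F^+}(g-\mathbf 1)\le2$, and the constant takes one more dimension.

*A rational representation.* Let $B=[-1/3,1/3]^2$ and $t_j=T\rho^j$. Let $P$ be the convex hull of $B$ and the points $\pm(t_j,t_j^2)$, $j\ge0$. All but finitely many of these points lie in $B$, so $P$ is a rational polygon. It contains $(t_m,t_m^2)=(1,1)$. Since $0<2t_j-t_j^2\le1$, we have $|v\gamma_0|\le1$ on $P$.

It follows that $\nu(d)$ maps $P$ into the segment with ends $\pm(T,T^2)$. Clearly $\nu(c)$ preserves $P$. As $P\subseteq[-9/4,9/4]^2$, both $\nu(a)$ and $\nu(b)$ map $P$ into $B$. Lemma 1, applied to the cone over $\{1\}\times P$, shows that $g$ is $\mathbb Q^+$-rational.

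*The lower bound.* Let $n=d_{\mathbb Q^+}(g)$. Identify $(t,v)\in\mathbb R\times\mathbb R^2$ with the series $w\mapsto t+v\nu(w)\gamma_0$, and let $C$ be the cone which Lemma 2 provides in this space. Restricting its generators to $\{a,b\}^*$ and using Lemma 5, we see that they all have $t>0$. So $P'=\{v\mid(1,v)\in C\}$ is the convex hull of at most $2^n$ points. It contains $(1,1)$ and is invariant under the four matrices.

Let $h\ge1$ be the maximum of $v\gamma_0$ on $P'$. Applying $\nu(dc^j)$ to a maximizer shows that $v_j=h\,(t_j,t_j^2)\in P'$. For $0\le i\le m$, the linear form $\ell_i(v)=v\nu(c)^{m-i}\gamma_0$ is at most $h$ on $P'$, by invariance. Moreover,
$$\ell_i(v_j)=h\bigl(1-(1-\rho^{\,j-i})^2\bigr).$$
Hence the face of $P'$ on which $\ell_i=h$ contains $v_j$ if and only if $j=i$. This gives $m+1$ distinct nonempty proper faces. A polygon with at most $2^n$ vertices has at most $2^{n+1}$ such faces. Therefore $2^N<2^{n+1}$, and $n\ge N$. ∎

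No analogue exists for matrices. Suppose that a rational matrix with column space $S$ has nonnegative rank $n$ over $\mathbb R$. As in Lemma 2, its columns lie in a cone generated by at most $2^n$ nonnegative vectors of $S$. By Carathéodory's theorem, each of these is a nonnegative combination of at most $\dim S\le n$ extreme nonnegative vectors of $S$, which can be taken rational. The nonnegative rank over $\mathbb Q$ is thus at most $n2^n$.

### 3.3 Series associated with a tag system

A *2-tag system* has an alphabet $\Gamma$ with two halting letters $\mathsf Y$ and $\mathsf N$, and a nonempty word $\pi(y)$ for every other letter $y$. It rewrites $yy'z$ into $z\pi(y)$ when $y$ is not halting. Call a word *accepted* (resp. *rejected*) if its run consists of words of length at least 2 and ends with a word whose first letter is $\mathsf Y$ (resp. $\mathsf N$).

Cocke and Minsky [CM64] simulate any Turing machine by such a system, the first letter of a simulated configuration indicating the control state. Apply their construction to a universal machine with two halting states. We obtain a fixed system whose accepted and rejected words are *recursively inseparable*: no recursive set contains all rejected words and no accepted word.

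As in [FLO+25, Mon26], a finite run will supply the generators of an invariant. Here there are no guards, so we also need a single convex cone which absorbs every incorrect step.

**Lemma 6.** *There is an alphabet $\Theta$ such that, from any $z\in\Gamma^*$, one can compute a $\mathbb Q$-representation of dimension 6 of a series $f_z$ over $\Theta$ with the following properties.*

1. *If $z$ is accepted, then $f_z$ takes a negative value.*
2. *If $z$ is rejected, then $f_z$ is $\mathbb Q^+$-rational and all its values are positive.*

*Proof.* Let $\beta=10(|\Gamma|+1)\ge30$, and give the letters distinct digits $\delta(y)\in\{10,20,\dots,10|\Gamma|\}$. The *code* of a word $z$ is the pair
$$X(z)=\sum_{i\ge1}\delta(z_i)\beta^{-i}\in[0,1),\qquad E(z)=\beta^{-|z|}.$$
Let $\Theta$ be the set of two-letter words $c=yy'$ with $y$ not halting. To such a word associate the map
$$\Phi_c(X,E)=\Bigl(\beta^2\bigl(X-X(c)+X(\pi(y))\,E\bigr),\ \beta^{2-|\pi(y)|}E\Bigr).$$
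If $|c'|=2$, it sends the code of $c'z'$ to
$$\Bigl(\beta^2\bigl(X(c')-X(c)\bigr)+X(z'\pi(y)),\ E(z'\pi(y))\Bigr).$$
When $c=c'$, this is the code of the next word of the run. Otherwise $\beta^2(X(c')-X(c))$ is a nonzero multiple of 10, and the image satisfies
$$|X|\ge9,\qquad 0<E\le1. \tag{1}$$

Put $\xi(X,E)=(X^2;X,XE,1,E,E^2)$. Expanding gives rational matrices $\mu(c)$ such that $\xi(\Phi_c(X,E))=\xi(X,E)\mu(c)$. Write vectors of $\mathbb R^6$ as $(\xi_0;\xi')$, and let
$$C_0=\{(\xi_0;\xi')\mid\xi_0\ge9\|\xi'\|_\infty\}.$$
This cone is generated by the vectors $(9;\pm1,\dots,\pm1)$. It contains $\xi(X,E)$ whenever (1) holds.

The cone $C_0$ is invariant. Indeed, let $(\xi_0;\xi')\in C_0$. Since $X(c)$ and $X(\pi(y))$ lie in $[0,1]$, the first coordinate of its image under $\mu(c)$ is at least
$$\beta^4(\xi_0-8\|\xi'\|_\infty)\ge\beta^4\|\xi'\|_\infty .$$
Since $|\pi(y)|\ge1$, the other coordinates have absolute value at most $3\beta^3\|\xi'\|_\infty$. Invariance follows from $\beta\ge27$.

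Let $\lambda=\xi(X(z),E(z))$. Let $\gamma$ be the column such that
$$\xi(X,E)\gamma=\Bigl(X-\frac{\delta(\mathsf Y)}\beta\Bigr)\Bigl(X-\frac{\delta(\mathsf Y)+1}\beta\Bigr),$$
and put $f_z(w)=\lambda\mu(w)\gamma$. On the code of a word of length at least 2, this product is negative if the word begins with $\mathsf Y$, and positive otherwise. This proves part 1.

Suppose that $z$ is rejected. Let $S$ be the finite set of vectors $\xi$ attached to the words of its run. Each $\mu(c)$ sends a vector of $S$ to the next one or into $C_0$. The last one always goes into $C_0$, since no $c\in\Theta$ begins with $\mathsf N$. The form $\gamma$ is positive on $S$. It is also positive on $C_0\setminus\{0\}$, where it is at least $\xi_0-3\|\xi'\|_\infty$. The vectors $\lambda\mu(w)$ are nonzero, so $f_z>0$. Lemma 1 applies to the cone generated by $S\cup C_0$. ∎

### 3.4 The existence of rational parameters is undecidable

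We now combine Lemmas 5 and 6. The device of repeating a word, in order to turn a threshold into unboundedness, comes from [BT00].

**Theorem 2.** *There is an alphabet $\Sigma$ for which the following holds. Consider the PA $A$ over $\Sigma$ which have at most ten states and parameters in $\mathbb Q(\sqrt5)$, and whose language $p_A$ has rational values.*

1. *It is undecidable whether $A$ is equivalent to a PA with rational parameters.*
2. *No computable function $\psi$ satisfies $d_{\mathbb Q^+}(p_A)\le\psi(A)$ for all those $A$ which have such an equivalent.*

*Proof.* Given $z$, take the representation $(\lambda,\mu,\gamma)$ of $f_z$. Choose a rational simplex $\Delta\subset\mathbb R^6$, with 0 in its interior, on which $1-v\gamma\ge0$. Choose a rational $\kappa>0$ so small that $\kappa\lambda$ is interior to $\Delta$ and every $\kappa\mu(c)$ preserves $\Delta$. By Lemma 4, the series
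$$u(w)=1-\kappa^{|w|+1}f_z(w)\qquad(w\in\Theta^*)$$
has a $\mathbb Q^+$-representation $(\lambda',\mu',\gamma')$ of dimension 7.

Let $\Omega=\Theta\cup\{\#\}$. Setting $\mu'(\#)=\gamma'\lambda'$, we get a representation of the same dimension for the series on $\Omega^*$ given by
$$U(w_1\#\cdots\#w_k)=u(w_1)\cdots u(w_k)\qquad(w_i\in\Theta^*).$$
Finally, let $\Sigma=\Omega\cup\{\dagger,a,b\}$, and define
$$g(w\dagger w')=1+U(w)\,s(w')\qquad(w\in\Omega^*,\ w'\in\{a,b\}^*),$$
with $g=1$ on all other words. The series $g$ has rational values and an $F^+$-representation of dimension $1+7+2$. Let $A_z$ be the PA which Lemma 3 computes from it.

*Claim 1. If $z$ is rejected, then $g$ is $\mathbb Q^+$-rational.*

By Lemma 6, the series $\mathbf 1-u$ on $\Theta^*$ is $\mathbb Q^+$-rational. Consider the identity
$$1-U(w_1\#\cdots\#w_k)=\sum_{i=1}^k u(w_1)\cdots u(w_{i-1})\,\bigl(1-u(w_i)\bigr).$$
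It expresses $\mathbf 1-U$ as the Cauchy product $(u\#)^*(\mathbf 1-u)(\varepsilon+\#\Omega^*)$, where $u$ and $\mathbf 1-u$ are extended by zero outside $\Theta^*$. So $\mathbf 1-U$ is $\mathbb Q^+$-rational. The series $\mathbf 1+s$ is also $\mathbb Q^+$-rational, as a restriction of the series in the proof of Theorem 1. Now
$$g(w\dagger w')=\bigl(1-U(w)\bigr)+U(w)\bigl(1+s(w')\bigr),$$
and the remaining words form a regular language. The claim follows.

Let $\Pi(z,n)$ be the following statement: *for some real $B$, the series $B\mathbf 1-U$ on $\Omega^*$ has an $\mathbb R^+$-representation of dimension at most $2^n$.*

*Claim 2. If $d_{\mathbb Q^+}(g)\le n$, then $\Pi(z,n)$ holds.*

Let $V$ be the span of the series $\dot wg$, $w\in\Sigma^*$. There are linear forms $t$ and $e$ on $V$ such that, for all $h\in V$,
$$h(\dagger w')=t(h)+e(h)\,s(w')\qquad(w'\in\{a,b\}^*).$$
Indeed, $\mathbf 1$ and $s$ are independent, and the formula holds for each $h=\dot wg$. In that case $t(h)=1$, while $e(h)$ is $U(w)$ if $w\in\Omega^*$ and 0 otherwise.

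Take the cone $C\subseteq V$ of Lemma 2. For each of its generators $h$, the series $t(h)\mathbf 1+e(h)s$ is $\mathbb Q^+$-rational. By Lemma 5, either $t(h)>0$ or $t(h)=e(h)=0$. There are finitely many generators, so $Bt-e$ is nonnegative on $C$ for large $B$. As $(Bt-e)(\dot wg)=B-U(w)$ for $w\in\Omega^*$, Lemma 1 proves the claim.

If $z$ is accepted, then $u(w)>1$ for some $w$. So $U$ is unbounded, and $\Pi(z,n)$ fails for every $n$. Thus $A_z$ has a rational equivalent when $z$ is rejected, and none when $z$ is accepted. Recursive inseparability gives part 1.

For part 2, note that equality of two representations of given dimensions can be tested on finitely many words. Hence $\Pi(z,n)$ is a first-order sentence over the ordered field $\mathbb R$, computable from $z$ and $n$. Its truth is decidable by Tarski's theorem [Tar51]. If $\psi$ existed, the recursive set $\{z\mid\Pi(z,\psi(A_z))\}$ would contain every rejected word and no accepted word. ∎

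## 4 Probabilistic residual automata

By Section 2.2, the PA which Lemma 4 associates with an affine system is equivalent to a PRA exactly when $\operatorname{conv}O$ is a polytope. We build a system of dimension 3 in which a Turing machine acts on the *supporting directions* of this convex set.

### 4.1 Turing machines and maps of the plane

Let $M$ be a deterministic Turing machine with states $1,\dots,n$, tape alphabet $\Gamma$, and a nonempty partial transition function. A configuration is a triple $(q,l,r)$, where $l$ and $r$ are arbitrary infinite words read outwards from the head. The head scans the first letter of $r$.

The *type* of $(q,al,a'r)$ is $(q,a,a')$. It is *active* if a transition applies. In that case the next configuration is $(q',gl,g'r)$, where the state $q'$ and the finite words $g,g'$ depend only on the type.

Let $R(M)$ be the supremum of the numbers of steps of all runs, from all configurations. By compactness, $R(M)=\infty$ if and only if some configuration has an infinite run. Hooper proved that this property is undecidable [Hoo66]. Since "$R(M)\ge k$" is decidable, no computable function of $M$ bounds the finite values of $R(M)$.

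We use the standard planar coding of configurations [KCG94], which was combined with Hooper's theorem in [BBK+01]. Let $\beta=12|\Gamma|$, and give the letters distinct digits $\delta(a)\in\{0,3,\dots,3(|\Gamma|-1)\}$. Put $X(l)=\sum_{i\ge0}\delta(l_i)\beta^{-i}$.

- The *code* of $(q,l,r)$ is the point $(3\beta q+X(l),X(r))$.
- The *centre* of the type $(q,a,a')$ is the point $(3\beta q+\delta(a),\delta(a'))$.

In the maximum norm, a code is within $1/4$ of the centre of its type.

Let $J_a(x)=\delta(a)+x/\beta$. Extend this to words by $J_{ag}=J_a\circ J_g$ and $J_\varepsilon=\mathrm{id}$. For the centre $c$ of an active type, with $q',g,g'$ as above, define an invertible affine map by
$$T_c\bigl(c+(x,x')\bigr)=\bigl(3\beta q'+J_g(\beta x),\ J_{g'}(\beta x')\bigr).$$
It sends the code of a configuration of this type to the code of its successor. We must check that points which are not codes create no longer runs.

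**Lemma 7.** *Let $c_0,\dots,c_{k-1}$ be active centres. Suppose that $\|z_i-c_i\|_\infty\le1$ and $z_{i+1}=T_{c_i}(z_i)$ for all $i<k$. Then $R(M)\ge k$.*

*Proof.* Associate a finite or infinite word $\omega(x)$ with each real $x$. If $|x-\delta(a)|\le1$ for some letter $a$, necessarily unique, let $\omega(x)=a\,\omega(\beta(x-\delta(a)))$. Otherwise let $\omega(x)=\varepsilon$. If $|x|\le\beta$, then $|J_a(x)|\le\beta$ and $\omega(J_a(x))=a\,\omega(x)$.

Decode a point $(3\beta q+x,x')$ with $|x|,|x'|\le\beta$ as $(q,\omega(x),\omega(x'))$. The state $q$ is determined by the point. For $i<k$, the decoding of $z_i$ has two nonempty words, and its type has centre $c_i$. By the property of $J_a$, the decoding of $z_{i+1}$ results from it by one step of $M$. Extend any finite word in the decoding of $z_0$ to an infinite one. The resulting configuration makes at least $k$ steps. ∎

### 4.2 Equivalence to a PRA is undecidable with four states

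Let $G\subset\mathbb Z^2$ consist of the active centres and their four nearest neighbours. We call these neighbours *passive*. None of them is active, since centres have coordinates divisible by 3. The set $G$ will be the alphabet of an affine system.

As in the usual construction of Voronoi diagrams, lift each $c\in G$ to $v_c=(2c,-|c|^2)\in\mathbb Z^3$, where $|\cdot|$ is the Euclidean norm. Then
$$\langle(z,1),v_c\rangle=|z|^2-|z-c|^2. \tag{2}$$
Let $Z=1+\max_{c\in G}\|c\|_\infty$ and $\eta=1/(8Z)$. Let $B_c$ be the closed $\ell^1$-ball of radius $\eta$ about $v_c$. These balls are pairwise disjoint.

**Lemma 8.** *Let $c$ be active.*

1. *Let $u\ne0$. Suppose that some $y\in B_c$ satisfies $\langle u,y\rangle\ge\langle u,v_{c'}\rangle$ for all passive $c'$. Then $u$ is a positive multiple of a vector $(z,1)$ with $\|z-c\|_\infty\le1$.*
2. *Let $u=(z,1)$ with $\|z-c\|_\infty\le1/4$. Then $\langle u,y\rangle>\langle u,y'\rangle$ whenever $y\in B_c$, $y'\in B_{c'}$ and $c'\ne c$.*

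*Proof.* 1. Normalize so that $\|u\|_\infty=1$. Comparing with the four neighbours of $c$ gives
$$2|u_i-c_iu_3|\le u_3+\eta\qquad(i=1,2).$$
In particular $u_3\ge-\eta$. If $u_3\le\eta$, then $|u_i|\le(|c_i|+1)\eta\le1/8$ for $i=1,2$, which contradicts $\|u\|_\infty=1$. So $u_3>\eta$, and $|u_i-c_iu_3|\le u_3$.

2. In each coordinate where $c'$ differs from $c$, the squared distance from $z$ increases by at least $(3/4)^2-(1/4)^2=1/2$. By (2), $\langle u,v_c-v_{c'}\rangle\ge1/2$. Passing to $y$ and $y'$ changes this by at most $2\eta Z=1/4$. ∎

For active $c$, let $L_c$ be the invertible linear map of $\mathbb R^3$ such that $L_c(z,1)=(T_c(z),1)$. For passive $c$, let $L_c=0$. Choose a rational tetrahedron $\Delta$ containing all the balls in its interior. Define
$$F_c(y)=v_c+\kappa L_c^*y,$$
where $L_c^*$ is the adjoint, and $\kappa>0$ is a rational so small that $F_c(\Delta)\subseteq B_c$ for all $c$. Take $y_\varepsilon=v_{c}$ for some passive $c$. This affine system is computable from $M$. It satisfies $O=\bigcup_cF_c(O)$ and
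$$\langle u,F_c(y)\rangle=\langle u,v_c\rangle+\kappa\langle L_cu,y\rangle. \tag{3}$$

**Proposition 2.** *The set $\operatorname{conv}O$ is a polytope if and only if $R(M)<\infty$. In that case it has more than $R(M)$ vertices.*

*Proof.* Suppose that $R(M)<\infty$. By (3), the support function $h(u)=\sup_{y\in O}\langle u,y\rangle$ satisfies an equation familiar from iterated function systems [Dud07]:
$$h(u)=\max_{c\in G}\bigl(\langle u,v_c\rangle+\kappa\,h(L_cu)\bigr).$$
Start from any $u^{(0)}\ne0$. Given $u^{(i)}$, choose $c_i$ attaining the maximum. If $c_i$ is active, continue with $u^{(i+1)}=L_{c_i}u^{(i)}\ne0$. Otherwise stop.

At an active step, $h(u^{(i)})$ is attained in the closure of $F_{c_i}(O)$, which lies in $B_{c_i}$. Since $O$ contains $v_{c'}$ for every passive $c'$, Lemma 8.1 applies. So $u^{(i)}$ is a positive multiple of some $(z_i,1)$ with $\|z_i-c_i\|_\infty\le1$, and $u^{(i+1)}$ is a positive multiple of $(T_{c_i}(z_i),1)$. By Lemma 7, we meet a passive $c_k$ with $k\le R(M)$.

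By (3), $h(u^{(0)})$ is then attained at $F_{c_0}\circ\dots\circ F_{c_k}(y_\varepsilon)$. Thus $O$ has the same support function as its finite subset $\{y_w\mid|w|\le R(M)+1\}$. It is therefore contained in the convex hull of that subset.

Conversely, suppose that $P=\operatorname{conv}O$ is a polytope. Its vertices belong to $O$. Consider a run of $k\ge1$ steps, with codes $z_0,\dots,z_k$ and active centres $c_0,\dots,c_{k-1}$. Put $u^{(i)}=(z_i,1)$, and choose a vertex $y^{(0)}$ of $P$ which maximizes $\langle u^{(0)},\cdot\rangle$.

Since $O$ meets $B_{c_0}$, Lemma 8.2 gives $y^{(0)}\in B_{c_0}$. The balls are disjoint, so every word which leads to $y^{(0)}$ ends with $c_0$. Hence $y^{(1)}=F_{c_0}^{-1}(y^{(0)})$ belongs to $O$, and its shortest word is shorter than that of $y^{(0)}$. By (3), $y^{(1)}$ maximizes $\langle u^{(1)},\cdot\rangle$ on $P$. It is a vertex, because $F_{c_0}$ is an injective affine map of $P$ into itself and sends $y^{(1)}$ to a vertex.

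Repeating the argument yields vertices $y^{(0)},\dots,y^{(k)}$ whose shortest words have strictly decreasing lengths. They are distinct, so $P$ has more than $k$ vertices. ∎

**Theorem 3.** *Consider the four-state PA whose parameters are all positive rationals.*

1. *It is undecidable whether such a PA is equivalent to a PRA.*
2. *When an equivalent PRA exists, its least number of states is not bounded by any computable function of the PA.*

*Proof.* Apply Lemma 4 to the system above, whose maps send $\Delta$ into its interior. By Proposition 2, the resulting PA is equivalent to a PRA exactly when $R(M)<\infty$, and any such PRA has more than $R(M)$ states. Both parts follow from Hooper's theorem, as recalled in Section 4.1. ∎

A PA is a multiplicity automaton, so the corresponding problem for multiplicity automata is undecidable too. With three more states, the alphabet can be fixed.

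**Proposition 3.** *Over some fixed alphabet, it is undecidable whether a rational seven-state PA is equivalent to a PRA.*

*Proof.* Let $(\lambda,\mu,\gamma)$ represent the series $f_z$ of Lemma 6. On $\mathbb R^6$, put
$$y_\varepsilon=\lambda,\qquad F_c(v)=\kappa\,v\mu(c)\quad(c\in\Theta),\qquad F_\#(v)=\kappa\,(v\gamma)\lambda .$$
Take a rational simplex with 0 and $\lambda$ in its interior. Choose a rational $\kappa>0$ so small that these linear maps preserve it and have norm at most $1/2$. Then $y_w\to0$ as $|w|$ grows.

If $z$ is rejected, every $y_w\gamma$ is a product of positive numbers. So $0\notin\operatorname{conv}O$. This set is not closed, and hence is not a polytope.

If $z$ is accepted, some $y_{w\#}$ equals $-t\lambda$ with $t>0$. By linearity, $-tO\subseteq O$. Choose in $O$ a basis of its linear span. These vectors and their multiples by $-t$ have a convex hull which is a neighbourhood of 0 in the span. It contains all but finitely many $y_w$, so $\operatorname{conv}O$ is a polytope.

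Lemma 4 and recursive inseparability complete the proof. ∎

### 4.3 The class of PRA is undecidable

A PA is *reduced* if no state language is a nonnegative combination of the others. Deciding whether a reduced PA is a PRA is PSPACE-complete [DE06]. We show that a single redundant state makes the problem undecidable. The proof adapts the classical numerical coding of Post's problem [Pat70, BP08].

**Theorem 4.** *It is undecidable whether a rational four-state PA is a PRA.*

*Proof.* Let $(g_i,h_i)$, $0\le i\le k$, be pairs of nonempty words over $\{1,2\}$. It is undecidable whether
$$g_{i_m}\cdots g_{i_1}g_0=h_{i_m}\cdots h_{i_1}h_0$$
for some $m\ge0$ and some indices. This is the mirror image of the modified Post correspondence problem [HU79].

Write $0.g$ for the decimal fraction with digits $g$. Let $\Delta$ have the vertices $(-1/7,-1)$, $(27/7,-1)$ and $(-1/7,3)$. Its interior contains $[0,1]^2$. Let $y_\varepsilon=(0.g_0,0.h_0)$. Use the three constant maps onto the vertices, together with
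$$F_i(x,x')=\bigl(0.g_i+10^{-|g_i|}x,\ 0.h_i+10^{-|h_i|}x'\bigr),\qquad F_\#(x,x')=\Bigl(\frac13,\ \frac12+\frac{x-x'}{100}\Bigr).$$
The maps $F_i$ and $F_\#$ send $\Delta$ into $[0,1]^2$. We claim that $t=(1/3,1/2)$ belongs to $O$ if and only if the instance has a solution.

The point $t$ is neither $y_\varepsilon$ nor a vertex. Nor is it the image of an orbit point under some $F_i$: images of vertices have a factor 7 in the denominator of their first coordinate, and images of $[0,1]^2$ have coordinates at most $0.3$. So $t\in O$ if and only if $O$ contains a point with $x=x'$.

Every orbit point arises by applying zero or more maps $F_i$ to a vertex, to an image of $F_\#$, or to $y_\varepsilon$.

- In the first case, $x'$ has a finite decimal expansion and $x$ does not. So $x\ne x'$.
- In the second case, $x$ has a unique decimal expansion, with digits in $\{1,2,3\}$. The second coordinate of $F_\#$ lies in $(0.4,0.6)$, so $x'$ has an expansion containing 4 or 5. Again $x\ne x'$.
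- In the third case, $x=x'$ exactly when the indices form a solution.

This proves the claim.

Take the three-state PA of Lemma 4, with language $p$. Its state languages are residuals of $p$, since the vertices belong to $O$. Add a fourth state with no incoming transition. Define its outgoing and final weights by averaging those of the three states with the coefficients $b(t)$. It then generates $p_t$. Give it a small rational initial weight $\epsilon>0$, and give the other states the positive initial weights $b(y_\varepsilon)-\epsilon\,b(t)$.

The result is a PA which still generates $p$. It is a PRA if and only if $p_t\in Res(p)$, that is, if and only if $t\in O$. ∎

## 5 Conclusion

For stochastic languages with rational values, [DE06] places the rational PA strictly between the PRA and the real PA. We have shown that neither inclusion can be made effective. In each case, membership in the smaller class is undecidable given an automaton of the larger class, and the translation, when it exists, has no computable cost. For grammatical inference, this means that a small generating PA gives no computable bound on the size of an exact hypothesis from either restricted class, even when such a hypothesis is known to exist.

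The three states of Theorem 1 are optimal. We do not claim this for the ten states of Theorem 2, and the three-state cases of Theorems 3 and 4 are not settled here. The latter leads to projective reachability for nonnegative $2\times2$ matrices. With arbitrary signs, that problem has recently been proved undecidable [QSDL26].
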